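# The Critical Triggering Rate of Dynamic Watermarking for Generic Stable Plants With Fewer Inputs Than Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered communication saves sensor energy, and dynamic watermarking exposes sensors that lie. This paper determines how many samples can be skipped before watermarking loses its zero-attack-power guarantee. The plant is linear and Gaussian, with $n_x$ states, $n_u$ inputs and $n_y$ outputs, where $n_u<n_y\le n_x$. Packets carry the current measurement, and a compromised sensor may forge both values and timing. Call a transmission pattern overdrawn if $n_y$ times its number of silences, minus $n_u$ times its length, exceeds $n_x-n_y$.

Firstly, for almost every plant, an overdrawn pattern that precedes a packet with positive frequency permits a perfectly stealthy attack of nonzero power, whatever the trigger and the watermark. Secondly, for almost every stable plant, this is the only obstruction for send-on-delta triggers with forced transmissions, when a Gaussian watermark is added to a feedback law based on the received messages. Thirdly, for these stable plants and triggers whose long silences are rare, the infimum of the secure triggering rates is found exactly. It equals $1-n_u/n_y$ when $n_x\ge2n_y-1$. Finally, the attack is worked out for a published inverted pendulum model.

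## I. Introduction

Networked control systems (NCSs) with wireless sensors face two problems.

1. *Integrity.* A compromised sensor can report whatever it likes. Encryption does not help, because the sensor holds the key.
2. *Energy.* Transmission drains the battery, so the sensor should report as seldom as possible.

Dynamic watermarking addresses the first problem. In conventional dynamic watermarking (CDW), the actuator adds a private random signal to its input and looks for its effect in the reports. Mo and Sinopoli [2] used this against replay attacks. Satchidanandan and Kumar [3] proved that an *arbitrary* sensor attack passing their tests adds distortion of zero power. They treated single-input single-output plants and fully observed plants with a full-rank input matrix, and partially observed multivariable plants under a rank condition on $CB$ [4]. For general multivariable plants, the guarantees of [5], [6] concern generalized replay attacks (GRAs). Finite sample tests are given in [7]. All these results use time-triggered communication (TTC).

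Event-triggered communication (ETC) addresses the second problem, and it was combined with watermarking in [8]. The closest work is that of Du, Zhang, Li, Fei and Zhou [1]. They observed that the usual CDW tests do not carry over to a send-on-delta trigger, and moved the watermark to the output using a shared key. They bounded the power of undetected GRAs by that of the attack-free residual. This bound is not zero, and their attacker cannot alter the timing. Their platform has one input and two outputs, and it transmits about 41% of its samples.

With fewer inputs than outputs, some combinations of successive outputs contain no watermark. A sensor that reports every sample must commit to the first terms of such a combination before it sees the last. A silent sensor commits to much less, and can later act as though the skipped samples had other values. This raises three questions:

1. Which transmission patterns can a compromised sensor exploit?
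2. If those patterns are avoided, can zero attack power be guaranteed against every attack?
3. What is the smallest triggering rate compatible with that guarantee?

**Table I. Guarantees for undetected attacks**

| Reference | Communication | Attacks | Guarantee |
|---|---|---|---|
| [3], [4] | TTC | Arbitrary | Zero power, for restricted plant classes |
| [5], [6] | TTC | GRAs | Zero power |
| [1] | ETC | GRAs, timing intact | Bounded power |
| This paper | ETC | Arbitrary, including timing | Exact condition and critical rate for zero power, for generic stable plants with $n_u<n_y\le n_x$ |

Table I compares the guarantees. The contributions are as follows.

1. For every plant, an algebraic condition identifies *exposing* patterns. If one precedes a packet with positive frequency, an attack of nonzero power leaves the law of all the detector's data unchanged (Theorem 1).
2. For stable plants satisfying a generic observability condition, this is the only obstruction for CDW with guarded send-on-delta triggers (Theorem 2). For almost every plant, the condition reduces to counting silences (Theorem 3).
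3. For almost every stable plant, the critical rate among triggers whose long silences are rare depends only on the dimensions. Plain send-on-delta with a mean-square bounded state is insecure at every threshold, and adding one integer counter makes it secure at every threshold (Theorem 4).

Several ingredients are borrowed. Parity relations come from fault detection [9], and the attack's acceptance step is of Metropolis type [10]. Lemma 2 adapts the conditioning argument of [3] to windows, and the test functions use standard deconvolution [11]. The count of silences is Martinian's *information debt* [12], for a code with $n_y-n_u$ message symbols and $n_y$ coded symbols per step. The rank argument uses the dominant-permutation technique of [13], [14].

Section II formulates the problem and gives the attack. Section III designs the tests and the trigger. Section IV gives examples, and Section V concludes. All proofs are in the supplementary materials that follow.

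*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $[x]:=\min\{1,\|x\|\}$. Probability under no attack is $\mathbb P_0$. A *word* is a finite binary string, a *subword* consists of consecutive letters, and $1^n$ is a run of $n$ ones. The $j$-th $n_y$-dimensional block of a stacked vector $\Delta$ is $\Delta_j$. For a word $\sigma$, the vector $\Delta_\sigma$ stacks the blocks with $\sigma_j=1$.

## II. Problem Formulation

### A. Event-Triggered NCSs With Dynamic Watermarking

For $k\ge1$, consider the plant

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+v(k),\tag{1}$$

with $1\le n_u<n_y\le n_x$. The initial state is zero-mean Gaussian. The noises are $w(k)\sim\mathcal N(0,\mathcal E_w)$ and $v(k)\sim\mathcal N(0,\mathcal E_v)$, with $\mathcal E_v\succ0$. All these variables are independent. "Almost every plant" refers to Lebesgue measure on $(A,B,C,\mathcal E_w,\mathcal E_v)$.

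*1) ETC.* At time $k$ the receiver obtains a message $m(k)$, which is either silence, $\gamma(k)=0$, or a packet, $\gamma(k)=1$. The latest payload is $\bar y(k)$, with $\bar y(0)=0$. These symbols always describe what is received.

An honest sensor sends $y(k)$ when its *trigger* fires. A general trigger is any measurable rule based on $y(1),\dots,y(k)$. A *guarded send-on-delta trigger* is

$$\gamma(k)=1\iff\|y(k)-\bar y(k-1)\|^2>\delta\ \text{ or }\ g(k)=1,\tag{2}$$

where $\delta>0$ and the guard $g(k)\in\{0,1\}$ is a function of the earlier messages. The choice $g\equiv0$ gives the plain trigger of [1], and $g\equiv1$ gives TTC.

*2) Controller and CDW scheme.* A general controller computes $u(k)$ from $m(1),\dots,m(k)$ and a secret $\omega$ that is independent of the initial state and the noises. The CDW scheme is the special case

$$u(k)=u_c(k)+d(k),\tag{3}$$

where the secret is an i.i.d. sequence $d(k)\sim\mathcal N(0,\mathcal E_d)$ with $\mathcal E_d\succ0$. As in [3], $u_c(k)$ is any function of the messages up to time $k$ alone.

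*3) Attacks.* An attack chooses $m(k)$ as any measurable function of $y(1),\dots,y(k)$ and independent private randomness $\omega_a$. The attacker knows the design but does not observe $\omega$ or $u$.

**Definition 1.** At a packet, let $a(k):=\bar y(k)-y(k)$. At a silence under trigger (2), let $a(k)$ be the shortest vector with $\|y(k)+a(k)-\bar y(k-1)\|^2\le\delta$. For other triggers, let $a(k):=0$ at silences. The *attack power* is

$$\mathcal A(i):=\frac1i\sum_{k=1}^i\|a(k)\|^2.\tag{4}$$

Under (2), a message stream is *well formed* if no forced packet is missing and each unforced payload differs from the held value by more than $\sqrt\delta$. Such a stream is exactly what an honest sensor would send if it measured $y+a$.

**Definition 2.** The loop is *securable* if, for every $\varepsilon>0$, there are alarm events $\Xi_i$, determined by $\omega,m(1),\dots,m(i)$, such that

$$\mathbb P_0(\Xi_i)\to0,\qquad\sup_{\text{attacks}}\mathbb P\big(\neg\Xi_i,\ \mathcal A(i)>\varepsilon\big)\to0.\tag{5}$$

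The *frequency* of a word $\sigma$ and the *triggering rate* are

$$F(\sigma):=\limsup_{i\to\infty}\frac1i\sum_{k=1}^i\mathbb P_0\big(\gamma(k)\cdots\gamma(k+|\sigma|-1)=\sigma\big),\qquad
\mathrm{TR}:=\liminf_{i\to\infty}\frac1i\sum_{k=1}^i\mathbb P_0(\gamma(k)=1).\tag{6}$$

The empty word has frequency one.

### B. Limitation of All Watermarking Schemes Under ETC

Stacking the outputs over a window of length $L$ gives

$$Y=O_Lx+G_LU+N,\qquad\Sigma_L:=\operatorname{Cov}N\succ0.\tag{7}$$

Here $x$ is the first state of the window and $U$ stacks its first $L-1$ inputs. The vector $N$ is the contribution of the noises inside the window. The blocks of $O_L$ are $CA^{j-1}$. Block $(j,h)$ of $G_L$ is $CA^{j-h-1}B$ for $h<j$, and zero otherwise.

**Definition 3.** A word $\sigma$ of length $L-1$ is *exposing* if some $p\in\mathbb R^{Ln_y}$ satisfies

$$O_L^Tp=0,\qquad G_L^Tp=0,\qquad(\Sigma_Lp)_\sigma=0,\qquad(\Sigma_Lp)_L\ne0.\tag{8}$$

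The first two conditions make $p^TY$ pure noise, which the sensor can compute. The last two say that redrawing this noise changes the current sample and none of the samples already sent.

**Theorem 1.** Consider any plant (1), any trigger and any controller. If $\sigma$ is exposing and $F(\sigma1)>0$, then there are an attack and a constant $c>0$ such that:

1. $(\omega,m(1),m(2),\dots)$ has exactly its attack-free law;
2. $\mathbb P(\mathcal A(i)\ge c)\ge c$ for infinitely many $i$.

In particular, the loop is not securable.

*Proof:* See Section S.I.

**Remark 1.** The attack needs no knowledge of the controller, so no stronger or non-Gaussian watermark prevents it. It also applies to the keyed scheme of [1] if the sensor is compromised ahead of the encryption. That attacker lies outside the GRA model analyzed in [1].

## III. New Guarded Event-Triggered Dynamic Watermarking

Section II showed that exposing words must be avoided. This section shows that avoiding them suffices, and then computes the cost in transmissions.

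### A. Design and Security Property Analysis of Finite Sample Tests

The tests use the following condition, which is generic by Theorem 3.

**Condition (R).** The matrix $A$ is invertible, and the $2n_x$-dimensional system

$$\lambda^+=A^{-T}(\lambda+C^T\mathcal E_v^{-1}C\chi),\qquad\chi^+=A\chi+\mathcal E_w\lambda^+\tag{9}$$

is observable from the output $B^T\lambda$.

*1) Design of residuals.* Put $\ell:=2n_x$ and

$$\mathcal V_L:=\{\Sigma_Lp+O_Lx:\ G_L^Tp=0,\ x\in\mathbb R^{n_x}\}.\tag{10}$$

A word is *admissible* if it begins with the *burst* $1^\ell$ and none of its prefixes, including itself, is exposing.

**Lemma 1.** Suppose that (R) holds.

1. For each admissible $\sigma$ of length $L-1$, there is a matrix $H_\sigma$ with $\Delta_L=H_\sigma\Delta_\sigma$ for all $\Delta\in\mathcal V_L$.
2. There is a matrix $X$ such that, for every $\Delta\in\mathcal V_\ell$ and $L>\ell$, appending the blocks $CA^{j-\ell}X\Delta$, $\ell<j\le L$, gives an element of $\mathcal V_L$.

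*Proof:* See Section S.II.

Under (3), the detector knows $y_c(k):=\sum_{j<k}CA^{k-1-j}Bu_c(j)$. Define

$$s(k):=y(k)-y_c(k),\qquad z(k):=\bar y(k)-y_c(k).$$

The process $s$ is the output of the plant with input $d$, so no attack affects it. By induction, the messages up to time $k$ are functions of $s(1),\dots,s(k)$ and $\omega_a$.

For a window of length $L$ ending at $k$, let $S$ and $Z$ stack $s$ and $z$, and let $D$ stack the first $L-1$ values of $d$. Let $\mathcal F_k$ be generated by $\omega_a$, $x(1)$, and $w,v,d$ up to time $k$.

**Lemma 2.** If $M\mathcal V_L=\{0\}$, there is a matrix $J$ such that $\xi(k):=MS-JD$ is independent of $(\mathcal F_{k-L},s(1),\dots,s(k))$. It is zero-mean Gaussian, and its covariance does not depend on $k$.

*Proof:* See Section S.II.

Fix integers $L_1\ge L_0>\ell$. The tests are indexed by $\alpha$ and listed below, with $\sigma$ ranging over the admissible words of length $L-1<L_1$.

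| Test $\alpha$ | Window pattern | Matrix $M_\alpha$ | Penalty $\psi_\alpha(q)$ |
|---|---|---|---|
| Burst | $1^\ell$ | Orthogonal projector $M_*$ onto $\mathcal V_\ell^\perp$ | $[q]$ |
| Packet | $\sigma1$ | $\Delta\mapsto H_\sigma\Delta_\sigma-\Delta_L$ | $[q]$ |
| Silence | $\sigma0$ | $\Delta\mapsto H_\sigma\Delta_\sigma-\Delta_L$ | $\min\{1,(\lVert q\rVert-\sqrt\delta)_+\}$ |

Let $I_\alpha(k)$ indicate that the pattern of test $\alpha$ ends at time $k$. With $J_\alpha$ and $\xi_\alpha$ from Lemma 2, the detector computes

$$r_\alpha(k):=M_\alpha Z-J_\alpha D=q_\alpha(k)+\xi_\alpha(k),\qquad q_\alpha(k):=M_\alpha(Z-S).\tag{11}$$

Under no attack, $I_\alpha(k)\psi_\alpha(q_\alpha(k))=0$.

*2) Design of tests.* The function $1-\psi_\alpha$ is even, continuous and compactly supported. By Fejér's theorem, for any $\eta>0$ it is uniformly within $\eta$ of $\int\cos(\theta^Tq)h_\alpha(\theta)\,d\theta$ for some integrable, compactly supported $h_\alpha$. With $\Gamma_\alpha:=\operatorname{Cov}\xi_\alpha$, put

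$$f_\alpha(r):=1-\int\cos(\theta^Tr)\,e^{\theta^T\Gamma_\alpha\theta/2}h_\alpha(\theta)\,d\theta.$$

Then $f_\alpha$ is bounded, and

$$|\mathbb E f_\alpha(q+\xi_\alpha)-\psi_\alpha(q)|\le\eta\quad\text{for all }q.\tag{12}$$

Call time $k$ *covered* if $\gamma(k-L+1)\cdots\gamma(k-1)$ is admissible for some $L\le k$ in $[L_0,L_1]$. The alarm $\Xi_i$ is raised if the stream is not well formed, or if any of the following holds:

$$\frac1i\sum_{k\le i}\|z(k)\|^4>K,\tag{13a}$$

$$\#\{k\le i:k\text{ is not covered}\}>\beta i,\tag{13b}$$

$$\frac1i\sum_{k\le i}I_\alpha(k)f_\alpha(r_\alpha(k))>2\eta\quad\text{for some }\alpha.\tag{13c}$$

*3) Security property.*

**Theorem 2.** Suppose that $\rho(A)<1$ and (R) holds. Consider any guarded trigger (2) with the CDW scheme (3).

1. The loop is securable if and only if every exposing word has zero frequency.
2. In that case, for every $\varepsilon>0$, the parameters $K,\beta,L_0,L_1,\eta$ can be chosen so that $\mathbb P_0(\Xi_i)\to0$ and, for some $c>0$,
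$$\sup_{\text{attacks}}\mathbb P\big(\neg\Xi_i,\ \mathcal A(i)>\varepsilon\big)\le c^{-1}e^{-c\sqrt i}.\tag{14}$$
3. If exposing words never occur under no attack, then $\mathbb P_0(\Xi_i)$ obeys a bound of the same form.

*Proof:* See Section S.III.

**Remark 2.** In case 3, the Borel–Cantelli lemma gives finitely many false alarms almost surely. It also gives finitely many unalarmed times with $\mathcal A(i)>\varepsilon$. This is the type of guarantee sought in [1] and [7], here against every attack. The watermark covariance may be arbitrarily small, although the constants depend on it.

### B. Design and Triggering Rate Analysis of the Debt Guard

*1) From exposing words to counting.* Define

$$\operatorname{debt}(\sigma):=n_y\cdot\#\{j:\sigma_j=0\}-n_u|\sigma|.\tag{15}$$

Call $\sigma$ *overdrawn* if $\operatorname{debt}(\sigma)>n_x-n_y$.

**Theorem 3.** Almost every plant satisfies (R) and has the following properties.

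1. Every exposing word contains an overdrawn subword.
2. If $\sigma$ is overdrawn, then $\sigma1$ contains a subword $\sigma'1$ with $\sigma'$ exposing.

For such a plant, the conclusions of Theorem 1 hold whenever $F(\sigma1)>0$ for an overdrawn $\sigma$. If also $\rho(A)<1$, then the loop (2), (3) is securable if and only if every overdrawn word has zero frequency.

*Proof:* See Section S.IV.

*2) Design of the guard.* The sensor and the receiver each keep a counter, starting from $Q(0)=0$:

$$\begin{aligned}Q(k)&=\max\{0,\ Q(k-1)+n_y(1-\gamma(k))-n_u\},\\ g(k)=1&\iff Q(k-1)+n_y-n_u>n_x-n_y.\end{aligned}\tag{16}$$

The value $Q(k)$ is the largest debt of a suffix of $\gamma(1)\cdots\gamma(k)$, including the empty suffix. Thus (16) forces a packet exactly when a silence would complete an overdrawn word.

*3) Critical triggering rate.* Define

$$\mathrm{TR}^*:=1-\inf_{L\ge1}\frac1L\left\lfloor\frac{n_x-n_y+n_uL}{n_y}\right\rfloor.\tag{17}$$

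**Theorem 4.** The following statements hold for almost every plant.

1. Consider any controller and any trigger whose long silences are rare, meaning that $F(0^n)\to0$ as $n\to\infty$. If $\mathrm{TR}<\mathrm{TR}^*$, then the conclusions of Theorem 1 hold.
2. They also hold for plain send-on-delta, with any $\delta>0$ and any controller that keeps the attack-free state bounded in mean square.
3. If $\rho(A)<1$, the loop (2), (3), (16) is securable for every $\delta>0$ and every feedback law $u_c$, with both error bounds of Theorem 2. Under no attack, if $n_\delta(i)$ counts the unforced packets up to time $i$, then
$$\sum_{k\le i}\gamma(k)\le\mathrm{TR}^*\,i+(1-\mathrm{TR}^*)\,n_\delta(i).\tag{18}$$
If $u_c$ is bounded uniformly in $\delta$, then $\mathrm{TR}\le\mathrm{TR}^*+O(1/\delta)$.

Hence, for almost every stable plant, $\mathrm{TR}^*$ is the infimum of the rates of securable loops whose long silences are rare. Moreover,

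$$\mathrm{TR}^*=1-\frac{n_u}{n_y}\ \text{ if }n_x\ge2n_y-1,\qquad\mathrm{TR}^*=1\ \text{ if }n_x<2n_y-n_u.\tag{19}$$

*Proof:* See Section S.V.

**Remark 3.** Long silences are rare for every trigger with a time-out and for every trigger (2). Some such condition is needed, since a sensor that never transmits has no payload to falsify.

## IV. Examples

The examples are analytical. No experiments were performed.

### A. Critical Rates

**Table II. Values of (17)**

| $(n_x,n_u,n_y)$ | $(2,1,2)$ | $(4,1,2)$ | $(5,1,3)$ | $(3,2,3)$ | $(4,2,3)$ | $(5,2,3)$ |
|---|---|---|---|---|---|---|
| $\mathrm{TR}^*$ | $1$ | $1/2$ | $2/3$ | $1$ | $1/2$ | $1/3$ |

For dimensions $(4,1,2)$, a silence adds one to the debt, a packet subtracts one, and the limit is two. The word $00$ is allowed, but $00100$ is overdrawn. Security therefore depends on more than the longest silence.

### B. The Inverted Pendulum Model

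The platform of [1] has dimensions $(4,1,2)$, and its reported rate of about 41% is below $1/2$. Its matrices are structured, so Definition 3 must be checked directly. Let $y_1$ be the measured cart position and $y_2$ the measured angle. For the matrices printed in [1], the state and the inputs cancel from

$$\begin{aligned}t={}&y_2(3)-2.003\,y_2(2)+1.00005725\,y_2(1)\\&-2\big(y_1(4)-2y_1(3)+y_1(2)\big)-0.997\big(y_1(3)-2y_1(2)+y_1(1)\big).\end{aligned}$$

The process noise in $t$ is $0.01w_4(1)-0.00997w_3(1)-0.02w_3(2)$. The noise in $y_1(4)$ is $0.02w_3(1)+0.01w_3(2)+v_1(4)$. The noise covariances are diagonal, so $\operatorname{Cov}(N_4,t)$ has a negative first entry. Thus $000$ is exposing.

Redrawing $t$ also shifts $w_4(1)$, which excites the unstable eigenvalue $1.0015+\sqrt{0.002945}\approx1.056$. The attacker of Section S.I may stop after one accepted redraw, which occurs with positive probability. In the linear model, the reported and true angles then separate exponentially, while the detector's data keep exactly their attack-free law.

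## V. Conclusion

For generic stable linear Gaussian plants with $n_u<n_y\le n_x$, the security of guarded send-on-delta watermarking is decided by a count of silences. One counter enforces the condition. Among triggers whose long silences are rare, no choice of watermark or detector gives security below the rate (17).

The rate limit concerns packets that carry the current measurement; richer payloads are not covered. The positive results require a stable plant and a feedback law that does not itself use the watermark. Unstable plants admit the familiar attack that adds a growing free response [15]. The number of tests in (13c) may be exponential in $L_1$, and an efficient recursive detector remains to be designed.

## Supplementary Materials

### S.I. Proof of Theorem 1

*Step 1: Noise coordinates.* Take $p$ from (8), and put $\kappa:=p^T\Sigma_Lp>0$ and $\Delta:=\Sigma_Lp/\kappa$. Cut time into consecutive blocks of length $L$. Since $F(\sigma1)>0$, one of the $L$ possible offsets gives

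$$f:=\limsup_{n\to\infty}\frac1n\sum_{j\le n}\mathbb P_0(\text{block }j\text{ has pattern }\sigma1)>0.$$

On block $j$, let $t_j:=p^TY=p^TN$. This is a linear function of the noises inside that block, so the $t_j$ are i.i.d. $\mathcal N(0,\kappa)$. Regress those noises on $t_j$. Let $\Omega$ collect the regression residuals of all blocks, all other noises, $x(1)$ and $\omega$. Then $\Omega$ is independent of $(t_j)$, and the honest loop is a deterministic function of $(\Omega,t_1,t_2,\dots)$.

With the inputs fixed, adding $\theta$ to $t_j$ adds $\theta\Delta^{(j)}(k)$ to the output. The deterministic sequence $\Delta^{(j)}$ is zero before block $j$, equals $\Delta$ on that block, and is a free response afterwards.

*Step 2: Redrawing.* The attacker draws independent $\tau_j\sim\mathcal N(0,\kappa)$. Define $t_j'$ recursively. Let $\mathcal T_j$ be the set of $t$ for which the honest loop driven by $(\Omega,t_1',\dots,t_{j-1}',t)$ has pattern $\sigma1$ on block $j$. Put

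$$t_j':=\begin{cases}\tau_j,&t_j\in\mathcal T_j\text{ and }\tau_j\in\mathcal T_j,\\t_j,&\text{otherwise.}\end{cases}$$

Condition on $\mathcal G_j:=(\Omega,(t_h,\tau_h)_{h<j})$, which fixes $\mathcal T_j$. Exchanging two i.i.d. coordinates on $\mathcal T_j\times\mathcal T_j$ preserves their joint law. Hence $t_j'$ is conditionally $\mathcal N(0,\kappa)$, and $(\Omega,(t_j'))$ has the law of $(\Omega,(t_j))$.

The attacker sends the messages of the *virtual* honest loop driven by $(\Omega,(t_j'))$. This gives statement 1, once causality is checked.

*Step 3: Causality.* All values in $\mathcal T_j$ produce the same messages before the last instant of block $j$. Indeed, while two such runs have the same messages, they have the same inputs, so their outputs differ by a multiple of $\Delta^{(j)}$. Their patterns agree, and their payloads agree because $\Delta_\sigma=0$.

The real plant and the virtual loop receive the same inputs. Put

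$$o_j:=\sum_{h<j}(t_h'-t_h)\Delta^{(h)}.$$

Before the last instant of block $j$, the attacker therefore obtains the virtual messages by running the honest sensor on $y+o_j$.

At the last instant, the attacker computes $t_j=p^TY$. It tests whether $t_j,\tau_j\in\mathcal T_j$ by running the trigger on $y+o_j$ and on $y+o_j+(\tau_j-t_j)\Delta^{(j)}$. If $t_j\in\mathcal T_j$, the second sequence is the virtual output for $\tau_j$ up to and including its first departure from $\sigma1$, so the test is exact. Only past and present outputs and the $\tau_h$ are used.

*Step 4: Power.* Let $\pi_j:=\mathbb P(t_j\in\mathcal T_j\mid\mathcal G_j)$. Its mean is the attack-free probability of $\sigma1$ on block $j$. Put $\theta_j:=\tau_j-t_j$, and choose $\eta>0$ with $\mathbb P(|\theta_j|<\eta)\le f^2/2$. The event

$$\{t_j,\tau_j\in\mathcal T_j,\ |\theta_j|\ge\eta\}$$

has conditional probability at least $\pi_j^2-f^2/2$. On it, the block ends with a packet whose error is $o+\theta_j\Delta_L$, where $o$ is fixed by $\mathcal G_j$.

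Exchanging $t_j$ and $\tau_j$ preserves the event and negates $\theta_j$. At least one of $o\pm\theta_j\Delta_L$ has norm at least $\eta\|\Delta_L\|$. So an error of that size occurs with probability at least $(\mathbb E\pi_j^2-f^2/2)/2$.

By Jensen's inequality, the expected fraction of such blocks has upper limit at least $f^2/4$. A variable in $[0,1]$ with mean at least $f^2/5$ exceeds $f^2/10$ with probability at least $f^2/10$. This proves statement 2.

By statement 1, every alarm has its attack-free probability. Hence (5) fails for $\varepsilon=c/2$. ∎

### S.II. Proofs of Lemmas 1 and 2

Let $\Delta=\Sigma_Lp+O_Lx$. Starting from $\lambda(L+1)=0$ and $\chi(1)=x$, define

$$\lambda(j)=A^T\lambda(j+1)+C^Tp_j,\qquad\chi(j+1)=A\chi(j)+\mathcal E_w\lambda(j+1).$$

Then $p^TN=\sum_{j<L}\lambda(j+1)^Tw(j)+\sum_{j\le L}p_j^Tv(j)$. Since $\Sigma_Lp=\operatorname{Cov}(N,p^TN)$, we obtain

$$\Delta_j=C\chi(j)+\mathcal E_vp_j.\tag{S1}$$

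Also $O_L^Tp=\lambda(1)$, and $G_L^Tp=0$ means that $B^T\lambda(j)=0$ for $2\le j\le L$.

*Lemma 1, part 1.* It suffices to show that $\Delta\in\mathcal V_L$ and $\Delta_\sigma=0$ imply $\Delta_L=0$. For $j\le\ell$, (S1) gives $p_j=-\mathcal E_v^{-1}C\chi(j)$. Hence $(\chi,\lambda)$ follows (9) from time $1$ to time $\ell+1\le L$.

Its output vanishes at the $2n_x$ times $2,\dots,\ell+1$, so (R) gives $(\chi(2),\lambda(2))=0$. The map (9) is invertible, so $x=0$ and $O_L^Tp=0$. The first three conditions of (8) now hold. Since $\sigma$ is not exposing, $\Delta_L=0$.

*Lemma 1, part 2.* Choose a representation $(p,x)$ that depends linearly on $\Delta\in\mathcal V_\ell$, and set $X\Delta:=\chi(\ell)$. Pad $p$ with zeros. The recursions are unchanged up to time $\ell$, and $\lambda(j)=0$ for $j>\ell$. Thus $G_L^Tp=0$, and (S1) gives the stated later blocks. ∎

*Lemma 2.* The hypothesis gives $MO_L=0$. It also shows that $M\Sigma_L$ vanishes on $\ker G_L^T$, so $M\Sigma_L=WG_L^T$ for some $W$. Put $\Lambda:=\operatorname{Cov}D$ and $J:=MG_L+W\Lambda^{-1}$.

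We have $S=O_Lx_s+G_LD+N$, where $x_s$ is $\mathcal F_{k-L}$-measurable. Therefore

$$\xi=MN-W\Lambda^{-1}D,\qquad\operatorname{Cov}(\xi,G_LD+N)=M\Sigma_L-WG_L^T=0.$$

The jointly Gaussian vectors $\xi$ and $G_LD+N$ are independent, and the pair is independent of $\mathcal F_{k-L}$. Finally, $s(1),\dots,s(k)$ are determined by $\mathcal F_{k-L}$ and $G_LD+N$. ∎

### S.III. Proof of Theorem 2

By Anderson's inequality, a ball of given radius has the largest $\mathcal N(0,\mathcal E_v)$ probability when it is centered at zero. So under no attack,

$$\mathbb P_0(\gamma(k)=1\mid\mathcal F_{k-1})\ge\pi_0:=\mathbb P(\|v(k)\|^2>\delta)>0.\tag{S2}$$

Thus $F(\sigma1)\ge\pi_0F(\sigma)$, and necessity follows from Theorem 1. From now on, suppose that every exposing word has zero frequency.

*Step 1: Concentration.* Suppose that $X_k$ is $\mathcal F_k$-measurable, $|X_k|\le b$, and $\mathbb E[X_k\mid\mathcal F_{k-L}]=0$. Applying the Azuma–Hoeffding inequality to each residue class modulo $L$ gives

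$$\mathbb P\Big(\Big|\sum_{k\le i}X_k\Big|>\eta i\Big)\le2L\exp\Big(-\frac{\eta^2i}{2b^2L^2}\Big).\tag{S3}$$

Let $\bar f_\alpha(q):=\mathbb Ef_\alpha(q+\xi_\alpha)$. Both $I_\alpha(k)$ and $q_\alpha(k)$ are functions of $s(1),\dots,s(k)$ and $\omega_a$. By Lemma 2, (S3) applies to $I_\alpha(f_\alpha(r_\alpha)-\bar f_\alpha(q_\alpha))$. Together with (12), this gives

$$\Big|\frac1i\sum_{k\le i}I_\alpha f_\alpha(r_\alpha)-\frac1i\sum_{k\le i}I_\alpha\psi_\alpha(q_\alpha)\Big|\le2\eta\quad\text{for all }\alpha,\tag{S4}$$

except with probability exponentially small in $i$, uniformly over attacks.

Since $\rho(A)<1$, the covariance of $(s(1),\dots,s(i))$ has norm bounded in $i$. Hence $(\sum_{k\le i}\|s(k)\|^4)^{1/4}$ is an $O(1)$-Lipschitz function of a standard Gaussian vector, with mean $O(i^{1/4})$. Gaussian concentration gives a constant $K_0$ such that

$$\frac1i\sum_{k\le i}\|s(k)\|^4\le K_0,\tag{S5}$$

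except with probability at most $e^{-c\sqrt i}$.

*Step 2: Parameters.* Put $K:=8(K_0+\delta^2)$ and $K_1:=8(K+K_0)$. Choose $\beta>0$ with $6\beta(1+K_1)\le\varepsilon^2$. By stability, choose $L_0>\ell$ with

$$\ell K_1^{1/4}\sum_{L\ge L_0}\|CA^{L-\ell}X\|\le\beta.\tag{S6}$$

Put $L_1:=L_0+n\ell$, where $(1-\pi_0^\ell)^{n+1}\le\beta/4$. The parameter $\eta$ is chosen last, in Step 4.

*Step 3: False alarms.* An honest stream is well formed and satisfies $\|z(k)\|\le\|s(k)\|+\sqrt\delta$. So (S5) excludes (13a), and (S4) excludes (13c).

For $k\ge L_1$, consider the $n+1$ disjoint candidate bursts starting at $k-L+1$, where $L=L_0,L_0+\ell,\dots,L_1$. By (S2), given $\mathcal F_{k-L_1}$, the probability that none occurs is at most $\beta/4$. By (S3), at most $\beta i/2$ times up to $i$ lack such a burst, except with exponentially small probability.

Every other uncovered time has an exposing word in its preceding $L_1-1$ instants. There are finitely many such words, each of zero frequency. By Markov's inequality, the probability of (13b) tends to zero. If these words never occur, it is exponentially small.

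*Step 4: Undetected attacks.* Assume that (S4) and (S5) hold and that there is no alarm. Since $\|a(k)\|\le\|z(k)-s(k)\|$,

$$\frac1i\sum_{k\le i}\|a(k)\|^4\le K_1,\qquad\frac1i\sum_{k\le i}I_\alpha\psi_\alpha(q_\alpha)\le4\eta\quad\text{for all }\alpha.\tag{S7}$$

Take a covered time $k$, with a covering word $\sigma$ of length $L-1$. Number its window $1,\dots,L$. Write $q_*$ for the burst test's value of $q_\alpha$ at position $\ell$. For $j>\ell$, write $q_j$ for the value given by the admissible prefix $\sigma^j:=\sigma_1\cdots\sigma_{j-1}$.

At packets, $z-s=a$. Hence $q_L=b_k+s(k)-z(k)$, where $b_k:=H_\sigma a_\sigma$. For either value of $\gamma(k)$, the corresponding penalty satisfies $[a(k)]=\psi_\alpha(s(k)-z(k))$. Since $|\psi_\alpha(q)-\psi_\alpha(q')|\le[q-q']$,

$$[a(k)]\le\psi_\alpha(q_L)+[b_k].\tag{S8}$$

It remains to bound $b_k$. Let $a_*$ stack the errors on the initial burst. Extend $(I-M_*)a_*\in\mathcal V_\ell$ to a sequence $\Delta$ as in Lemma 1, part 2. At packet positions put $e_j:=a_j-\Delta_j$.

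On the burst, $e=M_*a_*=q_*$. At any later packet position $j<L$, Lemma 1, part 1, gives

$$q_j=H_{\sigma^j}a_{\sigma^j}-a_j=H_{\sigma^j}e_{\sigma^j}-e_j.$$

By induction, $e_\sigma$ is a linear function of $q_*$ and these $q_j$, with coefficients depending only on $\sigma$. Also $b_k=\Delta_L+H_\sigma e_\sigma$. There are finitely many words, so for a constant $K_2$ independent of $\eta$,

$$[b_k]\le\|CA^{L-\ell}X\|\,\|a_*\|+K_2\Big([q_*]+\sum_{\ell<j<L,\ \sigma_j=1}[q_j]\Big).\tag{S9}$$

Sum (S8) and (S9) over the covered times. Each pair consisting of a burst and a length $L$ is used at most once. By (S6) and (S7), the first term of (S9) contributes at most $\beta i$. Each penalty in (S7) is used at most $L_1$ times, and the uncovered times contribute at most $\beta i$. Therefore

$$\frac1i\sum_{k\le i}[a(k)]\le2\beta+K_3\eta,$$

where $K_3$ does not depend on $\eta$ or on the attack. Choose $\eta\le\beta/K_3$. Since $\|a\|^2\le[a]^{1/2}(1+\|a\|^2)$, the Cauchy–Schwarz inequality gives

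$$\mathcal A(i)\le\sqrt{3\beta(2+2K_1)}\le\varepsilon.$$

This proves (14) and completes the proof. ∎

### S.IV. Proof of Theorem 3

A matrix whose entries are rational in the plant parameters has full rank almost everywhere if it has full rank at one point where it is defined. The proof uses this for countably many matrices.

*Step 1: Condition (R).* Take $A=\operatorname{diag}(a_1,\dots,a_{n_x})$ with distinct $a_h\in(0,1)$. Let $B$ and $C$ have positive entries, and take $\mathcal E_w=0$ and $\mathcal E_v=I$. The map (9) has the distinct eigenvalues $1/a_h$ and $a_h$. With $e_h$ the unit vectors, the corresponding eigenvectors $(\chi,\lambda)$ are

$$(0,e_h),\qquad\big(e_h,\,-(I-a_hA)^{-1}C^TCe_h\big).$$

In each case $B^T\lambda\ne0$. The eigenvector test gives observability, so (R) holds almost everywhere.

*Step 2: A rank property.* Call $\mathcal Z\subset\{1,\dots,L\}$ *sparse* if

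$$n_y\,|\mathcal Z\cap[k_1,k_2]|\le n_x+n_u(k_2-k_1)\quad\text{for all }1\le k_1\le k_2\le L.\tag{S10}$$

We claim that, for almost every plant, every $L$ and every sparse $\mathcal Z$,

$$O_L^Tp=0,\quad G_L^Tp=0,\quad(\Sigma_Lp)_j=0\ \text{ for all }j\notin\mathcal Z\quad\Longrightarrow\quad p=0.\tag{S11}$$

It suffices to find one plant for each pair $(L,\mathcal Z)$. Take $\mathcal E_w=0$ and $\mathcal E_v=I$, so that $\Sigma_L=I$. Then (S11) says that the rows of $[O_L\ G_L]$ at the times in $\mathcal Z$ are independent.

Let $(A,B)$ be the shift register that discards the first $n_u$ state coordinates and appends the input. Row $(k,h)$ of $[O_L\ G_L]$ then has entry $C_{hj}$ in column $n_u(k-1)+j$, for $1\le j\le n_x$, and zeros elsewhere. Choose

$$C_{hj}:=\zeta^{(j-n_uh/n_y)^2},\qquad\zeta>0.$$

The entry of this row in a column $b$ of its support is $\zeta^{(b-\mu)^2}$, where $\mu:=n_u(k-1)+n_uh/n_y$. The number $\mu$ increases strictly with the lexicographic order of $(k,h)$.

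Take any set of rows at times in $\mathcal Z$, and split the union of their supports into maximal intervals. If the rows in one interval have first time $k_1$ and last time $k_2$, that interval has $n_x+n_u(k_2-k_1)$ columns. By (S10), this is at least the number of those rows. Hall's marriage theorem therefore matches all rows at times in $\mathcal Z$ to distinct columns in their supports.

Consider the square submatrix on these columns. Suppose that a matching sends rows with $\mu<\mu'$ to columns $b>b'$. The supports are ordered intervals of equal length, so both columns lie in both supports. Exchanging them lowers the total exponent $\sum(b-\mu)^2$ by $2(b-b')(\mu'-\mu)>0$.

Thus the increasing matching is the unique matching of smallest total exponent. Its term dominates the determinant as $\zeta\downarrow0$, so the determinant is nonzero for small $\zeta$. This proves the claim.

*Step 3: Property 1.* Let $\sigma$ have length $L-1$ and no overdrawn subword. Let $\mathcal Z$ consist of its zero positions together with $L$. Then

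$$n_y|\mathcal Z\cap[k_1,k_2]|\le n_y+\operatorname{debt}(\sigma_{k_1}\cdots\sigma_{k_2-1})+n_u(k_2-k_1)\le n_x+n_u(k_2-k_1).$$

So $\mathcal Z$ is sparse, and (S11) shows that $\sigma$ is not exposing.

*Step 4: Property 2.* Choose a shortest overdrawn $\sigma'$ such that $\sigma'1$ is a subword of $\sigma1$. Let its length be $L-1$, and let $\mathcal Z$ be its set of zero positions.

This set is sparse. Otherwise (S10) fails on an interval whose endpoints $k_1,k_2$ lie in $\mathcal Z$, and then $\sigma'_{k_1+1}\cdots\sigma'_{k_2}$ is overdrawn. Appending the zeros up to the next one in $\sigma'1$ does not decrease its debt, because $n_y>n_u$. The result is a shorter overdrawn word followed by a one, which is a contradiction.

For $\sigma'$, the first three conditions of (8) have $Ln_y$ unknowns and

$$n_x+n_u(L-1)+n_y(L-1-|\mathcal Z|)$$

equations. The difference is $\operatorname{debt}(\sigma')-(n_x-n_y)>0$, so a nonzero solution $p$ exists. By (S11), $(\Sigma_Lp)_L\ne0$. Hence $\sigma'$ is exposing.

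A subword has at least the frequency of any word containing it. The remaining assertions therefore follow from Theorems 1 and 2 and from (S2). ∎

### S.V. Proof of Theorem 4

Take a plant with the properties in Theorem 3. Put

$$\phi(L):=\left\lfloor\frac{n_x-n_y+n_uL}{n_y}\right\rfloor.$$

A word of length $L$ is overdrawn exactly when it has more than $\phi(L)$ zeros.

*Statement 1.* Suppose that $F(\sigma1)=0$ for every overdrawn $\sigma$. Appending zeros keeps a word overdrawn, so for every overdrawn $\sigma$,

$$F(\sigma)\le\sum_{j<n}F(\sigma0^j1)+F(0^n)=F(0^n)\to0.$$

For each $L$, all but a vanishing expected fraction of the windows of length $L$ thus contain at most $\phi(L)$ zeros. Averaging gives $1-\mathrm{TR}\le\phi(L)/L$, and hence $\mathrm{TR}\ge\mathrm{TR}^*$. So if $\mathrm{TR}<\mathrm{TR}^*$, some overdrawn $\sigma$ has $F(\sigma1)>0$, and Theorem 3 applies.

*Statement 2.* Put $\mu(k):=Cx(k)-\bar y(k-1)$. Since $\|\bar y(k)-y(k)\|\le\sqrt\delta$, we have $\mathbb E\|\mu(k)\|^2\le K'$ for all $k$ and some $K'$.

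Suppose that an event determined before $v(k)$ has probability at least $c>0$. Its intersection with $\{\|\mu(k)\|^2\le2K'/c\}$ has probability at least $c/2$. On that intersection, the conditional probability of $\|\mu(k)+v(k)\|^2\le\delta$ has a positive lower bound independent of $k$.

By induction, $F(0^n)>0$ for every $n$. The argument for (S2) gives $F(0^n1)>0$. For large $n$ the word $0^n$ is overdrawn, so Theorem 3 applies.

*Statement 3.* Under (16), an honest sensor produces no overdrawn word, and hence no exposing word. Theorem 2 gives securability and both error bounds.

If a packet is forced at time $k$, then $\gamma(j+1)\cdots\gamma(k-1)0$ is overdrawn for some $j<k$. The interval $(j,k]$ therefore contains at least

$$\phi(k-j)\ge(1-\mathrm{TR}^*)(k-j)$$

silences. Working backwards from $i$, partition $[1,i]$ into such intervals, single silences, and single unforced packets. The number of silences is then at least $(1-\mathrm{TR}^*)(i-n_\delta(i))$, which is (18).

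If $u_c$ is bounded, then $\mathbb E\|y(k)\|^2$ is bounded uniformly in $k$ and $\delta$. Silent runs have length at most $n_x-n_y$, so $\bar y(k-1)$ is zero or one of the preceding $n_x$ outputs. By Markov's inequality, an unforced packet has probability $O(1/\delta)$ at each time.

*Formula (19).* We have $\phi(L)/L\to n_u/n_y$. If $n_x\ge2n_y-1$, then $\phi(L)\ge\lceil n_uL/n_y\rceil$ for all $L$, so the infimum in (17) is $n_u/n_y$. If $n_x<2n_y-n_u$, then $\phi(1)=0$. ∎
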